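\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,framed,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lem}[definition]{Lemma}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]{\renewcommand\theinnercustomthm{#1}\innercustomthm}{\endinnercustomthm}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\vc}{\mathtt{VC}}
\newcommand{\coh}{\mathtt{coh}}
\newcommand{\outp}{\mathtt{out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Coherence and Tight Dimension Bounds\\ for Reductions to Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
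A classifier is often trained by minimizing a convex surrogate loss and decoding the minimizer. We ask how many parameters this requires when both the loss and the decoder are arbitrary. Chornomaz, Moran, and Waknine proved that at least $\max\{\vc,\vc^\star-1\}$ parameters are needed. For a class of $n$ concepts on $n$ points, this bound never exceeds $\log_2 n$.

We prove a new lower bound under the same hypotheses, and show that it is optimal up to a constant factor for almost every such class: the answer is $\Theta(n/\log n)$, at every error level strictly between $0$ and $1/2$. For random classes of density $n^{-0.99}\le p\le 1/2$, the answer is $\Theta(pn/\log n)$. We also find the asymptotically correct exponent for the gap between the VC dimension and the number of parameters. Some classes with $\vc,\vc^\star\le k$ need $\Omega(n^{1-1/k-3/k^2}/\log n)$ parameters, whereas $O_k(n^{1-1/k})$ are known to suffice.

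The lower bound is expressed through a linear-algebraic parameter that we call \emph{coherence}. To estimate it, we prove a variant of the minrank bound for random graphs in which zero constraints are replaced by sign constraints.
\end{abstract}

\section{Introduction}
Convex optimization is one of the few general problems that we know how to solve, and much of machine learning consists of translating other problems into it. The basic cost of such a translation is the number of parameters of the resulting convex program.

The oldest and best understood translations represent concepts by half-spaces. Their cost is the sign-rank. Alon, Frankl, and R\"odl~\cite{AFR} showed that almost every $n\times n$ sign matrix has sign-rank $\Theta(n)$. Ben-David, Eiron, and Simon~\cite{BES} and Alon, Moran, and Yehudayoff~\cite{AMY} showed that it can remain close to $n$ when the VC dimension is a large constant. These lower bounds, as well as the polynomial lower bounds for approximate sign-rank in~\cite{BHKR}, are proved by counting sign patterns of polynomials. Forster's spectral bound~\cite{Forster} applies to explicit matrices, but it is never larger than $\sqrt n$.

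Chornomaz, Moran, and Waknine~\cite{CMW} introduced general reductions to stochastic convex optimization (SCO). Here the losses are arbitrary convex functions and the decoder is an arbitrary map, so there are no polynomials whose sign patterns could be counted. Their main theorem uses Borsuk--Ulam to show that every reduction with error below $1/2$ has dimension
\begin{equation}\label{eq:old}
d\ge\max\{\vc(C),\vc^\star(C)-1\}.
\end{equation}
The topological method was developed further in~\cite{Spherical}, and for sign-rank in~\cite{FHV,BHHLT}. A second method, due to Feldman, Guzm\'an, and Vempala~\cite{FGV}, turns statistical query lower bounds into lower bounds for convex programs with suitably bounded losses. It simulates the program by a query algorithm, which loses polynomial factors.

In this paper we determine the dimension needed by a typical class up to a constant factor. It is exponentially larger than~\eqref{eq:old}, and smaller than the sign-rank by exactly a logarithmic factor.

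\paragraph{Organization.} Section~\ref{sec:results} states the results and Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:examples} constructs reductions which show that the lower bounds are tight and that their assumptions are needed. Section~\ref{sec:prelim} collects the known facts that we use. The last two sections prove the lower bounds.

\section{Main results}\label{sec:results}
We consider binary classification in the realizable case. Logarithms are natural unless a base is given, and constants in asymptotic notation are absolute unless a subscript is given. Throughout, $d\ge1$ and $n\ge2$.

\paragraph{Section Organization.} Section~\ref{sec:red} recalls the model. Section~\ref{sec:sco} presents the lower bound and its consequences, and Section~\ref{sec:minrank} presents the result on random matrices behind them.

\subsection{Reductions}\label{sec:red}
Let $C\subseteq\{\pm1\}^X$ and $Z=X\times\{\pm1\}$. A hypothesis is a map $h:X\to[-1,1]$, where fractional values model randomized predictions. Its loss on a distribution $D$ over $Z$ is
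\[L_D(h)=\tfrac12\bigl(1-\Ex_{(x,y)\sim D}[yh(x)]\bigr).\]
The distribution is \emph{realizable} if $L_D(c)=0$ for some $c\in C$. The next definition is the one from~\cite{CMW}, with the map on examples absorbed into the losses.

\begin{framed}
\begin{definition}[Reduction to SCO]
Let $\alpha>0$ and $\beta\ge0$. An $(\alpha,\beta)$-reduction of $C$ to SCO in $\R^d$ consists of a nonempty convex set $W\subseteq\R^d$, convex losses $\ell_z:W\to[0,\infty)$ for $z\in Z$, and a map $r_\outp$ from $W$ to hypotheses. Write $\ell_D=\Ex_{z\sim D}\ell_z$, and call $w\in W$ \emph{$\alpha$-optimal} for $D$ if $\ell_D(w)\le\inf_W\ell_D+\alpha$. We require that $L_D(r_\outp(w))\le\beta$ whenever $D$ is realizable and $w$ is $\alpha$-optimal for $D$.
\end{definition}
\end{framed}
The \emph{SCO dimension} of $C$ is the least $d$ for which such a reduction exists with some $\alpha>0$ and $\beta<1/2$.

\subsection{Lower bounds for reductions to stochastic convex optimization}\label{sec:sco}
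A subspace $E\subseteq\R^I$ is \emph{$\delta$-flat} if $f_i^2\le\delta\|f\|_2^2$ for all $f\in E$ and $i\in I$. Equivalently, the orthogonal projection onto $E$ has all diagonal entries at most $\delta$. A matrix is $\delta$-flat if its row space and its column space are both $\delta$-flat. Up to normalization, this is the incoherence condition from matrix completion~\cite{CR}.

\begin{definition}[Coherence]
Let $S=(S_{cx})$ be an $n\times n$ sign matrix. A \emph{witness} for $S$ is a nonzero real $n\times 2n$ matrix $A$, with rows indexed by the rows $c$ of $S$ and columns indexed by the examples $(x,y)$, such that
\[A_{c,(x,y)}\ge0\ \text{ whenever } S_{cx}=y,\qquad\text{and}\qquad \sum_{c,x,y}A_{c,(x,y)}\le0 .\]
The \emph{coherence} $\coh(S)$ is the infimum of those $\delta$ for which $S$ has a $\delta$-flat witness.
\end{definition}

For instance, suppose that $t$ rows of $S$ agree on $t$ columns. Put $-1$ in these rows at the $t$ examples with the opposite labels, and $0$ elsewhere. This is a $(1/t)$-flat witness. Witnesses are thus a relaxation of monochromatic rectangles.

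A \emph{table} of $C$ is a matrix $(c_i(x_j))_{i,j}$, where $c_i\in C$ and the points $x_j\in X$ are distinct.

\begin{framed}
\begin{theorem}[Coherence vs.\ stochastic convex optimization]\label{t:main}
Suppose that $C\subseteq\{\pm1\}^X$ has an $(\alpha,\beta)$-reduction to SCO in $\R^d$ with $\alpha>0$ and $\beta<1/2$. Then for every $n\times n$ table $S$ of $C$,
\[d\ge n\cdot\coh(S)-1.\]
\end{theorem}
\end{framed}

The hypotheses are exactly those of~\eqref{eq:old}, and, as there, the conclusion does not depend on $\alpha$ or $\beta$. Unlike~\eqref{eq:old}, the new bound has the right order for almost all classes.

\begin{framed}
\begin{theorem}[The SCO dimension of a random class]\label{t:random}
Let $0<p\le1/2$, and let $C$ consist of the rows of a random $n\times n$ sign matrix with independent entries.
\begin{enumerate}
\item[(i)] Suppose that every entry takes each of its two values with probability at least $p$. Then with probability at least $1-1/n$, every $(\alpha,\beta)$-reduction of $C$ with $\alpha>0$ and $\beta<1/2$ has dimension
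\[d=\Omega\Bigl(\frac{pn}{\log n}\Bigr).\]
\item[(ii)] Suppose that every entry is $+1$ with probability $p\ge(\log n)^5/n$. Then with probability $1-o(1)$, for all $\alpha,\beta>0$ there is an $(\alpha,\beta)$-reduction of $C$ of dimension
\[d=O\Bigl(\frac{pn}{\log(pn)}\Bigr).\]
\end{enumerate}
In particular, almost every $n\times n$ class has SCO dimension $\Theta(n/\log n)$.
\end{theorem}
\end{framed}

The two parts match whenever $p\ge n^{-0.99}$, say. Part (i) also applies to an \emph{arbitrary} table after each of its entries is flipped independently with probability $p$.

Theorem~\ref{t:main} does not formally imply~\eqref{eq:old}, but it is never weaker by more than a logarithmic factor. Indeed, if $\vc(C)\ge n$ or $\vc^\star(C)\ge n$, then every $n\times n$ sign matrix with distinct columns is a table of $C$. Theorem~\ref{t:coh} below then gives a table with $n\cdot\coh(S)=\Omega(n/\log n)$.

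\paragraph{How far the number of parameters can be from the VC dimension.}
It follows from~\eqref{eq:old} that the SCO dimension can be exponential in the VC dimension, and~\cite{CMW} asks whether any function of the VC dimension bounds it. The next theorem gives a negative answer in a nearly optimal quantitative form.

\begin{framed}
\begin{theorem}[Classes of bounded VC dimension]\label{t:vc}
For all $k,n\ge2$ there is a class $C$ of at most $n$ concepts on $n$ points, with $\vc(C)\le k$ and $\vc^\star(C)\le k$, whose SCO dimension is
\[\Omega\Bigl(\frac{n^{1-a_k}}{\log n}\Bigr),\qquad\text{where}\quad a_k=\min\Bigl\{\frac2{k+1},\ \frac{k+4}{k^2+k+2}\Bigr\}\le\frac1k+\frac3{k^2}.\]
\end{theorem}
\end{framed}

For $k=2$ this is $\Omega(n^{1/3}/\log n)$, while~\eqref{eq:old} gives at most $2$. In the other direction, an $n\times n$ sign matrix of VC dimension at most $k$ has sign-rank $O_k(n^{1-1/k})$~\cite{AMY}, and the hinge loss turns a sign-rank representation into a reduction~\cite{CMW}. So the largest possible exponent of $n$ is $1-1/k-O(1/k^2)$.

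We leave two questions open. Our classes are random, and we do not know explicit ones that attain these bounds. We also do not know whether $O(n/\log n)$ parameters suffice for \emph{every} $n\times n$ class.

\subsection{A variant of the minrank bound for sign constraints}\label{sec:minrank}
A matrix with a nonzero diagonal that vanishes on the non-edges of a random graph $G(n,1/2)$ has rank $\Omega(n/\log n)$ with high probability. This was proved by Golovnev, Regev, and Weinstein~\cite{GRW} over fixed finite fields, and by Alon, Balla, Gishboliner, Mond, and Mousset~\cite{ABGMM} over arbitrary fields. We need a statement of this kind for matrices that are only required to be nonnegative on a random set.

\begin{framed}
\begin{theorem}[Coherence of random matrices]\label{t:coh}
There is an absolute constant $\gamma>0$ such that the following holds. Let $S$ be a random $n\times n$ sign matrix with independent entries, each taking either value with probability at least $p>0$. Then with probability at least $1-1/n$,
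\[\coh(S)\ge\gamma p/\log n .\]
\end{theorem}
\end{framed}
For $p=1/2$, this says that no witness is flatter, by more than a constant factor, than the one given by a monochromatic square of side $\Theta(\log n)$.

\section{Proof overview}\label{sec:overview}
The proof of Theorem~\ref{t:main} starts from first-order optimality. The distributions for which a given $w$ is a minimizer include an affine slice cut out by the gradients of the losses at $w$. This observation underlies the lower bounds on the dimension of calibrated surrogates in~\cite{RA,FFW}. For us it implies that, for each concept, the gradients of its examples that $r_\outp(w)$ misclassifies lie in an open half-space. At an arbitrary $w$ this says little, since all the gradients might point the same way. We use Kakutani's theorem to find a $w$ at which a Forster scaling~\cite{Forster} of the gradients of the misclassified examples sums to zero. Their inner products with the normals of the half-spaces form a flat witness. To make the decoder continuous we use a partition of unity, as in~\cite{CMW}.

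Theorem~\ref{t:coh} is the main difficulty. A matrix with $K$ negative entries is a witness with probability $e^{-\Omega(pK)}$, and $K$ may be far smaller than the number of parameters of a matrix of the same rank. A direct union bound therefore fails. In the minrank problem, \cite{GRW} overcome a similar obstacle by describing a sparse matrix through sparse bases of its rows and columns. We follow this idea, but a witness need not have any zeros, and its entries may occupy many scales. We proceed in three steps.
\begin{enumerate}
\item We choose a scale at which $K$ entries are at most $-1$ and the whole matrix is approximately $O(K)$-sparse.
\item Using the solution of the Kadison--Singer problem~\cite{MSS,KLS}, we show that an $O(\delta)$ fraction of its large entries determines the matrix approximately. This is a form of CUR reconstruction~\cite{DMM}. It splits the candidates into $e^{O(\delta K\log n)}$ cells.
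\item When $p$ is small, the approximation error could hide all the violated constraints. We exclude this, for a whole cell at once, by a Rademacher estimate. Its normalization by degrees resembles the one used for weighted trace norms~\cite{FSSS}.
\end{enumerate}

For the upper bound, we observe that a single convex program can compute two rounds of expectations, the second depending on the first. The first round measures the positive mass in blocks of logarithmic size (for $p=1/2$). After it, either few points or few concepts remain relevant, and the second round examines all of them.

\section{Examples}\label{sec:examples}
\subsection{Reductions demonstrating the tightness of the lower bound}

\begin{lem}[Two-stage reductions]\label{l:two}
Let $X$ be finite. For $z\in Z$, let $e_z\in\R^{d_1}$ and let $\Psi_z:\R^{d_1}\to\R^{d_2}$ be smooth. Put
\[u(D)=\Ex_{z\sim D}e_z,\qquad \Psi_D=\Ex_{z\sim D}\Psi_z,\qquad \Phi(D)=\bigl(u(D),\Psi_D(u(D))\bigr).\]
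Suppose that for every $v$ there is a hypothesis $h_v$ with zero loss on all realizable $D$ with $\Phi(D)=v$. Then for all $\alpha,\beta>0$ the class has an $(\alpha,\beta)$-reduction to SCO in $\R^{d_1+d_2}$.
\end{lem}
\begin{proof}
Let $W=W_1\times W_2$, where $W_1$ is a closed ball containing all $e_z$ and $W_2$ is a closed ball containing all $\Psi_z(W_1)$. For a large $\Lambda$, define
\[\ell_z(w_1,w_2)=\Lambda^2\|w_1-e_z\|^2+\Lambda\|w_2-\Psi_z(w_1)\|^2 .\]
The second derivative of $\|w_2-\Psi_z(w_1)\|^2$ in a direction $(a_1,a_2)$ equals
\[2\|a_2-\Psi_z'a_1\|^2-2\ip{w_2-\Psi_z}{\Psi_z''[a_1,a_1]}.\]
On $W$ this is at least $-B\|a_1\|^2$, for a constant $B$ independent of $\Lambda$. Hence $\ell_z$ is convex for $\Lambda\ge B$. Up to an additive term independent of $w$,
\[\ell_D(w)=\Lambda^2\|w_1-u(D)\|^2+\Lambda\|w_2-\Psi_D(w_1)\|^2+\Lambda V_D(w_1),\]
where $V_D(w_1)=\Ex_{z\sim D}\|\Psi_z(w_1)-\Psi_D(w_1)\|^2\le\operatorname{diam}(W_2)^2$. Let $w$ be $\alpha$-optimal. Comparing it with $\Phi(D)$ and with $(w_1,\Psi_D(w_1))$ gives
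\[\Lambda^2\|w_1-u(D)\|^2\le\Lambda\operatorname{diam}(W_2)^2+\alpha,\qquad \Lambda\|w_2-\Psi_D(w_1)\|^2\le\alpha .\]
So $\|w-\Phi(D)\|\to0$ as $\Lambda\to\infty$, uniformly in $D$.

The set $\mathcal P$ of realizable distributions is compact and $\Phi$ is continuous. Therefore each $v\in\Phi(\mathcal P)$ has an open neighborhood $U_v$ such that $L_D(h_v)<\beta$ whenever $D\in\mathcal P$ and $\Phi(D)\in U_v$. By Lebesgue's number lemma, there is $\varepsilon>0$ such that for every $w$, the points of $\Phi(\mathcal P)$ within distance $\varepsilon$ of $w$ lie in a single $U_v$. Set $r_\outp(w)=h_v$ for this $v$, and take $\Lambda$ so large that $\alpha$-optimal points are within $\varepsilon$ of $\Phi(D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:random}(ii)]
Let $n$ be large, and put
\[b=\Bigl\lfloor\frac{\log(pn)}{4p}\Bigr\rfloor,\qquad m=\lceil n/b\rceil,\qquad t=\lceil3\sqrt{pn}\log n\rceil,\qquad r=\lceil3\log n\rceil .\]
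Then $b\ge1$ and $t<m$. Partition $X$ into $m$ blocks of size at most $b$. A row \emph{hits} a block if it has a $+1$ there, and \emph{misses} it otherwise. A given row misses a given block with probability at least $e^{-2pb}\ge(pn)^{-1/2}$. With probability $1-o(1)$, both of the following hold.
\begin{itemize}
\item There are no $t$ rows that all hit the same $t$ blocks. The failure probability is at most $n^{2t}\exp(-t^2/\sqrt{pn})\le n^{-t}$.
\item Every row has at most $r$ positive entries in every block. The failure probability is at most $n^2(epb/r)^r\le1/n$.
\end{itemize}

In the first stage, let $u(D)\in\R^m$ list the masses of the positive examples in the blocks. For $u\in\R^m$, let $\tau(u)$ be its $t$-th largest coordinate. A point in block $j$ is \emph{selected} at $u$ if $u_j>\tau(u)$. A concept is \emph{selected} at $u$ if $u_j<\tau(u)$ for every block $j$ that it misses. The selected points lie in fewer than $t$ blocks. Every selected concept hits all blocks with $u_j\ge\tau(u)$, so fewer than $t$ concepts are selected.

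Being selected is an open condition on $u$. Hence for every $i\in X\sqcup C$ there is a smooth $\chi_i:\R^m\to[0,\infty)$ that is positive exactly where $i$ is selected. Define $\zeta(D,u)\in\R^{X\sqcup C}$ by
\[\zeta_x=\chi_x(u)\,D(x,+1),\qquad \zeta_c=\chi_c(u)\,L_D(c).\]
This is linear in $D$ and smooth in $u$. For realizable $D$ it has at most $s=tr+t$ nonzero coordinates. Let $V$ be a Vandermonde matrix with $2s$ rows and distinct nodes indexed by $X\sqcup C$, so that $V$ is injective on $s$-sparse vectors. In the second stage, take $\Psi_D(u)=V\zeta(D,u)$.

For realizable $D$, the value $\Phi(D)$ determines $u=u(D)$ and $\zeta(D,u)$. If $\tau(u)>0$, then the target concept is selected, since $u_j=0$ on the blocks that it misses. The losses of all selected concepts are known, and we output one with zero loss. If $\tau(u)=0$, then every point with $D(x,+1)>0$ is selected. We then know the set of these points, and we output the hypothesis that is positive exactly on it. Lemma~\ref{l:two} gives a reduction of dimension
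\[m+2s=O\Bigl(\frac{pn}{\log(pn)}+\sqrt{pn}\log^2n\Bigr)=O\Bigl(\frac{pn}{\log(pn)}\Bigr).\qedhere\]
\end{proof}

\subsection{Examples demonstrating the role of the assumptions}
The first example shows why the counting arguments for sign-rank do not transfer to SCO. The class is due to Hatami, Hatami, Pires, Tao, and Zhao~\cite{HHPTZ}. Related classes separate statistical query learning from sign-rank~\cite{Mausberg}.

\begin{example}[Subsets of lines]
Take $n$ points and $n$ lines in $\R^2$ with $\Omega(n^{4/3})$ incidences. For each line, let $C$ contain one concept that is positive exactly on a random subset of the points of that line. A counting argument shows that the sign-rank is typically $\Omega(n^{1/3}/\log n)$~\cite{HHPTZ}. However, the SCO dimension is at most $6$. Apply Lemma~\ref{l:two} with no second stage, with $e_{(x,-1)}=0$ and $e_{(x,+1)}=(1,x_1,x_2,x_1^2,x_1x_2,x_2^2)$. These moments determine the affine hull of the positive part of the support. The hull is empty, a point, or the line of the target, and each case determines a hypothesis with zero loss.
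\end{example}

The second example shows that Theorem~\ref{t:main} fails if losses may take the value $\infty$.

\begin{example}[Infinite losses]
Let $X$ be finite and $L=\lfloor\log_2|C|\rfloor\ge1$. We encode the Halving algorithm in dimension $2L$. Number the examples $1,\dots,|Z|$. For a sequence $\mathbf i$ over $\{0,\dots,|Z|\}$, let $h_{\mathbf i}$ be the majority vote, with ties resolved as $+1$, of the concepts consistent with its nonzero entries. For $\mathbf i$ of length $L$, put $\pi(\mathbf i)=(i_1,i_1^2,\dots,i_L,i_L^2)$. Let $P_z$ be the convex hull of those $\pi(\mathbf i)$ for which $i_j\ge z$ whenever $h_{i_1\dots i_{j-1}}$ errs on $z$.

Given a realizable support $T$, let $i_j^*$ be the largest example in $T$ on which $h_{i_1^*\dots i^*_{j-1}}$ errs, or $0$ if there is none. Each error at least halves the set of consistent concepts, so $h_{\mathbf i^*}$ is correct on $T$. Clearly $\pi(\mathbf i^*)\in\bigcap_{z\in T}P_z$, and we claim that it is the lexicographically least point of this polytope. Suppose that a point $w$ of the polytope agrees with it in the first $2(j-1)$ coordinates. By strict convexity of the square, every $\pi(\mathbf i)$ in a convex combination giving $w$ has $i_l=i_l^*$ for $l<j$. Hence $w_{2j-1}\ge i_j^*$, and in case of equality $w_{2j}\ge(i_j^*)^2$. This proves the claim.

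There are finitely many supports. So one linear function with rapidly decreasing positive coefficients is uniquely minimized at $\pi(\mathbf i^*)$ on each of these polytopes. Let $\ell_z$ be a large multiple of it on $P_z$, and $\infty$ elsewhere. Rounding an $\alpha$-optimal point recovers $\mathbf i^*$, which gives an $(\alpha,0)$-reduction.
\end{example}

\section{Preliminaries}\label{sec:prelim}
The VC dimension $\vc(C)$ is the largest size of a set of points on which $C$ realizes all sign patterns. The dual VC dimension $\vc^\star(C)$ is defined by exchanging the roles of points and concepts. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ and $\ip\cdot\cdot$ are the Frobenius norm and inner product, and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

We use Kakutani's theorem: a correspondence from a simplex to itself with closed graph and nonempty convex values has a fixed point. We also use Dickson's lemma: every subset of $\mathbb N^k$ has finitely many coordinatewise minimal elements. Below, the $\epsilon_e$ are independent uniform signs.

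\begin{enumerate}
\item[(F1)] \emph{Forster's theorem}~\cite{Forster}. If $n\ge k$ and any $k$ of $v_1,\dots,v_n\in\R^k$ are linearly independent, then some invertible $B$ satisfies $\sum_i(Bv_i)(Bv_i)^\top/\|Bv_i\|^2=(n/k)I$.
\item[(F2)] \emph{Rank-one discrepancy} (\cite{KLS}, refining~\cite{MSS}). For any finitely many vectors $u_i$, there are signs $\sigma_i$ with $\|\sum_i\sigma_iu_iu_i^\top\|\le4\,\|\sum_i\|u_i\|^2u_iu_i^\top\|^{1/2}$.
\item[(F3)] \emph{Matrix Rademacher series}~\cite[Chapter 4]{Tropp}. If all rows and columns of an $m_1\times m_2$ matrix $(b_{ij})$ have Euclidean norm at most $1$, then $\Ex\|(\epsilon_{ij}b_{ij})\|\le\sqrt{2\log(m_1+m_2)}$.
\item[(F4)] \emph{Contraction}~\cite[Chapter 11]{BLM}. If $g:\R\to\R$ is $1$-Lipschitz with $g(0)=0$, and $\mathcal F$ is a bounded set of vectors, then $\Ex\sup_{f\in\mathcal F}\sum_e\epsilon_eg(f_e)\le\Ex\sup_{f\in\mathcal F}\sum_e\epsilon_ef_e$.
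\item[(F5)] \emph{Symmetrization and self-bounding concentration}~\cite[Chapters 6 and 11]{BLM}. Let $H$ contain each element of a finite set $T$ independently with probability $p$. Let $\mathcal F\subseteq[0,1]^T$ and $Y=\sup_{f\in\mathcal F}\sum_{e\in H}f_e$. Then, for $t>0$,
\[\Ex Y\le p\sup_{f}\sum_{e\in T}f_e+2\,\Ex\sup_{f}\sum_{e\in H}\epsilon_ef_e,\qquad \Pr[Y\ge\Ex Y+t]\le e^{-t^2/(2\Ex Y+2t/3)}.\]
\end{enumerate}

The next two lemmas are routine consequences of (F1) and (F2).

\begin{lem}\label{l:forster}
For any $v_1,\dots,v_n\in\R^k$, there is a probability vector $s$ such that $s_iv_iv_i^\top\preceq\frac kn\sum_js_jv_jv_j^\top$ for all $i$.
\end{lem}
\begin{proof}
If $n\le k$, any $s$ works. If $n>k$ and the vectors are in general position, take $s_i$ proportional to $\|Bv_i\|^{-2}$, with $B$ from (F1). In general, perturb the vectors and pass to a convergent subsequence of the resulting probability vectors.
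\end{proof}

\begin{lem}\label{l:partition}
Let $(u_i)_{i\in J}$ be finitely many vectors with $\|u_i\|^2\le\delta$, and write $M_{J'}=\sum_{i\in J'}u_iu_i^\top$ for $J'\subseteq J$. Suppose that $M_J\preceq I$, and let $R$ be a power of two with $R\delta\le1/700$. Then $J$ can be partitioned into $R$ possibly empty parts $J'$, each satisfying $\|RM_{J'}-M_J\|\le1/2$.
\end{lem}
\begin{proof}
Split every part in two by the signs from (F2), and repeat this $\log_2R$ times. Suppose that a part $J'$ at level $j$ satisfies $\|2^jM_{J'}-M_J\|\le1/2$. Then $\|M_{J'}\|\le\frac32\,2^{-j}$, so each of its two halves $J''$ satisfies
\[\|2^{j+1}M_{J''}-2^jM_{J'}\|\le2^j\cdot4\sqrt{\delta\|M_{J'}\|}\le5\sqrt{2^j\delta}.\]
Over all levels $j<\log_2R$, these errors sum to at most $13\sqrt{R\delta}<1/2$. This completes the induction.
\end{proof}

\section{Proofs for reductions to SCO}\label{sec:proof-sco}
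We first extract from a reduction a continuous family of linear conditions.

\begin{lem}[Linearization]\label{l:linear}
Let $X$ be finite, and suppose that $C$ has an $(\alpha,\beta)$-reduction to SCO in $\R^d$ with $\beta<1/2$. Then to every distribution $\mu$ on $Z$, realizable or not, we can assign vectors $\phi^\mu_z\in\R^d$ for $z\in Z$ and a hypothesis $h^\mu$, all continuous in $\mu$, such that:
\begin{enumerate}
\item[(a)] $\sum_z\mu(z)\phi^\mu_z=0$;
\item[(b)] if $D$ is realizable and $\sum_zD(z)\phi^\mu_z=0$, then $\Ex_{(x,y)\sim D}[y\,h^\mu(x)]>0$.
\end{enumerate}
\end{lem}
\begin{proof}
We work in the affine hull of $W$, so that $W$ has an interior point $w_0$. Apply Dickson's lemma to the vectors $(\lceil8\ell_z(w)/\alpha\rceil)_{z\in Z}$ for $w\in W$. It gives a finite $F\subseteq W$ such that for every $w\in W$, some $a\in F$ satisfies $\ell_z(a)\le\ell_z(w)+\alpha/8$ for all $z$. Replacing $a$ by $(1-\lambda)a+\lambda w_0$ increases $\ell_z$ by at most $\lambda\ell_z(w_0)$. For small $\lambda>0$, the convex hull $W_0$ of the new points is thus a polytope in the interior of $W$ with
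\[\min_{W_0}\ell_D\le\inf_W\ell_D+\alpha/4\quad\text{for every } D.\]

The losses are continuous on the interior of $W$. Mollify them and add a small multiple of $\|w\|^2$. This gives smooth, strictly convex functions $g_z$ on a neighborhood of $W_0$, with $|g_z-\ell_z|\le\alpha/8$ on $W_0$. Let $w_\mu$ be the minimizer of $g_\mu=\sum_z\mu(z)g_z$ on $W_0$. It is unique, hence continuous in $\mu$, and it is $(\alpha/2)$-optimal for $\mu$.

Choose $\varepsilon>0$ so that every $\ell_z$ changes by at most $\alpha/2$ between points of $W_0$ at distance at most $\varepsilon$. Cover $W_0$ by finitely many open $\varepsilon$-balls with centers $a\in W_0$, and let $(\rho_a)$ be a subordinate partition of unity. Define
\[h^\mu=\sum_a\rho_a(w_\mu)\,r_\outp(a),\qquad \phi_z^\mu=\nabla g_z(w_\mu)-\nabla g_\mu(w_\mu).\]
Continuity and (a) are immediate. In the situation of (b), we have $\nabla g_D(w_\mu)=\nabla g_\mu(w_\mu)$. So $w_\mu$ satisfies the first-order condition for minimizing $g_D$ on $W_0$, and $w_D=w_\mu$. Every $a$ with $\rho_a(w_\mu)>0$ is then $\alpha$-optimal for $D$. Since $L_D$ is affine, $L_D(h^\mu)\le\beta<1/2$, which is (b).
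\end{proof}

\begin{customthm}{\ref{t:main}}[Coherence vs.\ stochastic convex optimization]
If $C$ has an $(\alpha,\beta)$-reduction to SCO in $\R^d$ with $\alpha>0$ and $\beta<1/2$, then $d\ge n\cdot\coh(S)-1$ for every $n\times n$ table $S$ of $C$.
\end{customthm}
\begin{proof}
Restrict the reduction to the $n$ points of the table, so that $|X|=n$, and put $\delta=(d+1)/n$. We construct a $\delta$-flat witness.

Given a probability vector $s$ on $Z$, let $\mu$ be the distribution proportional to $(\sqrt{s_z})_z$, and let $\hat\phi_z=(\phi^\mu_z,1)\in\R^{d+1}$. Let $\Gamma(s)$ be the set of probability vectors $s'$ such that, for all $z=(x,y)$,
\begin{equation}\label{eq:gamma}
s'_z\cdot y\,h^\mu(x)\le0\qquad\text{and}\qquad s'_z\,\hat\phi_z\hat\phi_z^\top\preceq\delta\sum_{z'}s'_{z'}\,\hat\phi_{z'}\hat\phi_{z'}^\top .
\end{equation}
These conditions are convex in $s'$ and closed in $(s,s')$. To see that $\Gamma(s)$ is nonempty, choose for each $x$ a label with $yh^\mu(x)\le0$, and apply Lemma~\ref{l:forster} to the $n$ corresponding vectors $\hat\phi_z$. By Kakutani's theorem, there is $s\in\Gamma(s)$. Fix it, and drop the superscript $\mu$.

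Let $B$ be the support of $s$, and let $E$ be the span of $\{\phi_z:z\in B\}$. For a row $c$ of $S$, let $B_c=\{(x,y)\in B:S_{cx}=y\}$. Every distribution on $B_c$ is realizable, and by~\eqref{eq:gamma} it has $\Ex[yh(x)]\le0$. So Lemma~\ref{l:linear}(b) gives
\begin{equation}\label{eq:sep}
0\notin\operatorname{conv}\{\phi_z:z\in B_c\}.
\end{equation}

Suppose first that $E=\{0\}$. Then every $B_c$ is empty by~\eqref{eq:sep}. The last diagonal entry of the matrix inequality in~\eqref{eq:gamma} gives $s_z\le\delta$, so $|B|\ge1/\delta$. The matrix with $-1$ in the columns of $B$ and $0$ elsewhere is then a $\delta$-flat witness.

Now suppose that $E\ne\{0\}$. By~\eqref{eq:sep}, for each row $c$ there is a nonzero $v_c\in E$ with $\ip{v_c}{\phi_z}>0$ for all $z\in B_c$. Apply Lemma~\ref{l:forster} to the $n$ vectors $v_c\in\R^d$ to get a probability vector $(t_c)$, and set
\[A_{c,z}=\sqrt{t_cs_z}\,\ip{v_c}{\phi_z}.\]
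This entry is nonnegative whenever $z=(x,S_{cx})$. By Lemma~\ref{l:linear}(a), $\sum_z\sqrt{s_z}\,\phi_z=0$, so every row sums to zero. A row with $t_c>0$ is nonzero, because $v_c$ is a nonzero vector of $E$. Thus $A$ is a witness.

Every vector in the row space of $A$ has the form $(\sqrt{s_z}\ip v{\phi_z})_z$. Evaluating the matrix inequality in~\eqref{eq:gamma} at $(v,0)$ shows that the row space is $\delta$-flat. Every vector in the column space has the form $(\sqrt{t_c}\ip{v_c}\phi)_c$, so the column space is $(d/n)$-flat by the choice of $(t_c)$. Hence $\coh(S)\le\delta$.
\end{proof}

\section{Proofs for random classes}\label{sec:proof-random}
In this section, $e=(i,j)$ ranges over the entries of an $n\times2n$ matrix, and $0<\delta\le1/700$. Put
\[\psi(a)=\min\{|a|^{3/2},|a|^{1/2}\}.\]
For $K\ge1$, let $\mathcal A_K$ be the set of $\delta$-flat $n\times2n$ matrices $A$ that have exactly $K$ entries $A_e\le-1$ and satisfy $\sum_e\psi(A_e)\le8K$. These sets do not depend on $S$.

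\subsection{Covering flat matrices}

\begin{lem}[Choice of scale]\label{l:scale}
Every $\delta$-flat witness has a positive multiple in $\mathcal A_K$ for some $K\ge1$.
\end{lem}
\begin{proof}
Let $K(\theta)$ be the number of entries with $A_e\le-\theta$. The entries of $A$ have a nonpositive sum, so $\int_0^\infty K(\theta)\,d\theta\ge\|A\|_1/2$. Also $\int_0^\infty\psi(a/\theta)\,d\theta=4|a|$ for every $a$. Therefore
\[\int_0^\infty\sum_e\psi(A_e/\theta)\,d\theta=4\|A\|_1\le\int_0^\infty8K(\theta)\,d\theta ,\]
and some $\theta>0$ satisfies $\sum_e\psi(A_e/\theta)\le8K(\theta)$. The left side is positive, so $K(\theta)\ge1$. Take $A/\theta$.
\end{proof}

\begin{lem}[Covering]\label{l:cover}
There is an absolute constant $\kappa$ such that the following holds. If $\mathcal A_K$ is nonempty, then $\kappa\delta K\ge1$, and $\mathcal A_K$ can be partitioned into at most $\exp(\kappa\delta K\log n)$ cells of Frobenius diameter at most $\sqrt K/16$.
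\end{lem}
\begin{proof}
We assign a short fingerprint to each $A\in\mathcal A_K$, and take the cells to be the sets of matrices with a common fingerprint.

\emph{Rounding.} Let $\eta=10^{-12}$, and obtain $\bar A$ by rounding every entry of $A$ toward zero to a multiple of $\eta$. We have $\min\{a^2,\eta^2\}\le\sqrt\eta\,\psi(a)$ for all $a$, and $\sqrt{|a|/\eta}\le\eta^{-3/2}\psi(a)$ for $|a|\ge\eta$. Hence
\begin{equation}\label{eq:round}
\|A-\bar A\|_F^2\le\sum_e\min\{A_e^2,\eta^2\}\le8\sqrt\eta K,\qquad \sum_e\sqrt{|\bar A_e|/\eta}\le8\eta^{-3/2}K .
\end{equation}

\emph{Active rows and columns.} Call a row or a column \emph{active} if $\bar A$ is nonzero on it. Let $f$ be an active row of $A$, so that $\|f\|_\infty\ge\eta$. By flatness,
\[\sum_j\min\{f_j^2,\eta^2\}\ge\eta^2\,\|f\|_2^2/\|f\|_\infty^2\ge\eta^2/\delta .\]
By~\eqref{eq:round}, there are at most $8\eta^{-3/2}\delta K$ active rows, and the same holds for columns. At least one row is active, which gives $\kappa\delta K\ge1$ for $\kappa\ge8\eta^{-3/2}$.

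\emph{Sampling.} Let $R$ be the largest power of two with $R\delta\le1/700$. Let $u_i$ be the rows of a matrix whose columns are an orthonormal basis of the column space of $A$. Then $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le\delta$. Partition the active rows by Lemma~\ref{l:partition}, and choose one of the $R$ parts uniformly at random. Put $\omega_i=R$ on the chosen part, $\omega_i=0$ on the other active rows, and $\omega_i=1$ on the inactive rows. Then $\Ex\omega_i=1$. For every choice of the part, $\sum_i\omega_iu_iu_i^\top\succeq I/2$, that is,
\begin{equation}\label{eq:frame}
\sum_i\omega_if_i^2\ge\tfrac12\|f\|_2^2\quad\text{for all $f$ in the column space of $A$.}
\end{equation}
Independently, choose column weights $\omega'_j$ in the same way. They satisfy the analogue of~\eqref{eq:frame} for the row space. Define a seminorm on matrices by
\[N(M)^2=\sum_{i,j}(\omega_i+\omega'_j+\omega_i\omega'_j)M_{ij}^2 ,\]
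and call an entry \emph{recorded} if $\omega_i+\omega_j'>0$. Only recorded entries affect $N$.

We have $\Ex N(A-\bar A)^2=3\|A-\bar A\|_F^2$. A nonzero entry of $\bar A$ lies in an active row and an active column, so it is recorded with probability at most $2/R$. By~\eqref{eq:round} and Markov's inequality, we can fix the weights so that
\begin{equation}\label{eq:sample}
N(A-\bar A)^2\le72\sqrt\eta K,\qquad \sum_{e\text{ recorded}}\sqrt{|\bar A_e|/\eta}\le48\eta^{-3/2}K/R=O(\delta K).
\end{equation}

\emph{Counting fingerprints.} The fingerprint of $A$ consists of $\omega$, $\omega'$, and the recorded entries of $\bar A$. To specify the weights, list the $O(\delta K)$ active rows and columns and mark the chosen ones. A recorded entry of value $m\eta\ne0$ can be written, together with its position, in $O(\log n+\log|m|)=O(\sqrt{|m|}\log n)$ bits of a prefix code. By~\eqref{eq:sample} and $\delta K=\Omega(1)$, the whole fingerprint takes $O(\delta K\log n)$ bits.

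\emph{Reconstruction.} Let $A$ and $A'$ have the same fingerprint, and let $\Delta=A-A'$. Their roundings agree on the recorded entries, so $N(\Delta)^2\le288\sqrt\eta K$ by~\eqref{eq:sample}. Let $G$ and $G'$ be the diagonal matrices with entries $\sqrt{\omega_i}$ and $\sqrt{\omega'_j}$. By~\eqref{eq:frame} for $A$, there is a matrix $L$ with $\|L\|\le\sqrt2$ and $LGA=A$. By its analogue for the row space of $A'$, there is $L'$ with $\|L'\|\le\sqrt2$ and $A'G'L'=A'$. Thus $(I-LG)\Delta(I-G'L')=0$, that is,
\[\Delta=LG\Delta+\Delta G'L'-LG\Delta G'L'.\]
By Cauchy--Schwarz,
\[\|\Delta\|_F^2\le\bigl(\sqrt2\|G\Delta\|_F+\sqrt2\|\Delta G'\|_F+2\|G\Delta G'\|_F\bigr)^2\le8N(\Delta)^2\le2304\sqrt\eta K\le\frac K{256}.\qedhere\]
\end{proof}

\subsection{Excluding a cell}

\begin{lem}[A Rademacher estimate]\label{l:rad}
Let $A'$ be a fixed $\delta$-flat matrix, $H$ a fixed set of entries, and $\rho>0$. Then
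\[\Ex\sup_A\sum_{e\in H}\epsilon_e(A_e-A'_e)\le2\rho\bigl(1+\sqrt{2\log(3n)}\bigr)\sqrt{\delta|H|},\]
where the supremum is over all $\delta$-flat $A$ with $\|A-A'\|_F\le\rho$.
\end{lem}
\begin{proof}
View $H$ as a bipartite graph between rows and columns. Let $\xi$ be the matrix with entry $\epsilon_{ij}$ at those $(i,j)\in H$ for which $\deg i\ge\deg j$, and $0$ elsewhere. Let $\xi'$ carry the signs on the rest of $H$. We bound $\Ex\sup_A\ip\xi\Delta$, where $\Delta=A-A'$.

Let $P$ be the orthogonal projection onto the column space of $A$, and $Q'$ the orthogonal projection onto the row space of $A'$. Since $(I-P)\Delta(I-Q')=0$, we have $\Delta=P\Delta+(I-P)\Delta Q'$, and so
\[\ip\xi\Delta\le\rho\,\bigl(\|P\xi\|_F+\|\xi Q'\|_F\bigr).\]
The matrix $Q'$ is fixed, so $\Ex\|\xi Q'\|_F^2\le\sum_{(i,j)\in H}Q'_{jj}\le\delta|H|$.

The matrix $P$ depends on $A$, so we need a uniform bound for the other term. Write $\xi=GM$, where $G$ is diagonal with $G_{ii}=\sqrt{\deg i}$, and $M$ has entries $\epsilon_{ij}/\sqrt{\deg i}$ on the support of $\xi$ and $0$ elsewhere. Every row of $M$ has norm at most $1$. So does every column, because $\deg i\ge\deg j$ on the support. By (F3), $\Ex\|M\|\le\sqrt{2\log(3n)}$. For every admissible $A$,
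\[\|P\xi\|_F\le\|PG\|_F\|M\|=\Bigl(\sum_iP_{ii}\deg i\Bigr)^{1/2}\|M\|\le\sqrt{\delta|H|}\,\|M\| .\]
Hence $\Ex\sup_A\ip\xi\Delta$ is at most half of the claimed bound. The same argument, applied to the transposed matrices, handles $\xi'$.
\end{proof}

\begin{customthm}{\ref{t:coh}}[Coherence of random matrices]
If the entries of $S$ are independent and take either value with probability at least $p$, then $\coh(S)\ge\gamma p/\log n$ with probability at least $1-1/n$.
\end{customthm}
\begin{proof}
Let $\delta=\gamma p/\log n$, where $\gamma$ is a small absolute constant. By Lemma~\ref{l:scale}, it suffices to show that with probability at least $1-1/n$, no $\mathcal A_K$ contains a witness for $S$.

Fix $K$, a cell $\mathcal B\subseteq\mathcal A_K$ from Lemma~\ref{l:cover}, and a matrix $A'\in\mathcal B$. None of these depends on $S$. Among the $K$ entries $(c,(x,y))$ at which $A'\le-1$, choose a set $T$ with $K/2\le|T|\le K$ in which all pairs $(c,x)$ are distinct. The events $S_{cx}=y$, for $(c,(x,y))\in T$, are independent and have probability at least $p$. By independent thinning, we obtain a random set $H\subseteq T$ that contains each entry independently with probability exactly $p$, and on which all these events hold. Every witness for $S$ is nonnegative on $H$. Define
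\[Y=\sup_{A\in\mathcal B}\ \sum_{e\in H}\min\{|A_e-A'_e|,1\}.\]
If $\mathcal B$ contains a witness, then $Y=|H|$.

For $A\in\mathcal B$ we have $\sum_{e\in T}|A_e-A'_e|\le\sqrt K\,\|A-A'\|_F\le K/16$. Apply (F5), then (F4), and then Lemma~\ref{l:rad} conditionally on $H$, with $\rho=\sqrt K/16$. Since $\Ex\sqrt{|H|}\le\sqrt{pK}$, we get
\[\Ex Y\le\frac{pK}{16}+\frac K4\bigl(1+\sqrt{2\log(3n)}\bigr)\sqrt{\delta p}\le\frac{pK}8\]
when $\gamma$ is small enough. By (F5) with $t=pK/8$, we have $\Pr[Y\ge pK/4]\le e^{-3pK/64}$. Since $\Ex|H|\ge pK/2$, the Chernoff bound gives $\Pr[|H|\le pK/4]\le e^{-pK/16}$. Thus $\mathcal B$ contains a witness with probability at most $2e^{-pK/32}$.

If $\gamma\le1/(320\kappa)$, then $\mathcal A_K$ has at most $e^{\kappa\gamma pK}\le e^{pK/64}$ cells. Moreover, it is empty unless $pK\ge p/(\kappa\delta)\ge320\log n$. Summing over the at most $2n^2$ values of $K$, the probability that a $\delta$-flat witness exists is at most $2n^2\cdot2n^{-5}\le1/n$.
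\end{proof}

\subsection{Proofs of Theorems~\ref{t:random}(i) and~\ref{t:vc}}
\begin{proof}[Proof of Theorem~\ref{t:random}(i)]
On the event of Theorem~\ref{t:coh}, Theorem~\ref{t:main} shows that every reduction with $\beta<1/2$ satisfies $2d\ge d+1\ge\gamma pn/\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:vc}]
We bound the VC dimension by forbidding a subgraph, as in~\cite{BES,AMY}. For $j\in\{1,2\}$, let $F_j$ be the incidence graph between a set of $k+1$ elements and its subsets that omit at most $j$ elements. Let $v_j$ and $e_j$ be its numbers of vertices and edges. Then
\[v_1=2k+3,\quad e_1=(k+1)^2,\quad v_2=v_1+\tbinom{k+1}2,\quad e_2=e_1+(k-1)\tbinom{k+1}2 ,\]
so $(v_1-1)/e_1=2/(k+1)$ and $(v_2-1)/e_2=(k+4)/(k^2+k+2)$. Fix the $j$ for which $(v_j-1)/e_j=a_k$.

Let $S'$ be a $2n\times2n$ sign matrix whose entries are independently $+1$ with probability $p=\frac12(2n)^{-a_k}$. View its positive entries as a bipartite graph. The expected number of copies of $F_j$, in either orientation, is at most
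\[2(2n)^{v_j}p^{e_j}=4n\cdot2^{-e_j}\le n/4.\]
So with probability at least $3/4$ there are at most $n$ copies. By Theorem~\ref{t:coh}, with probability at least $3/4$ we have $\coh(S')\ge\gamma p/\log(2n)$. Fix an $S'$ with both properties. Delete one row from each copy, and take an $n\times n$ submatrix $S$ of what remains. Let $C$ be the set of its rows.

If $k+1$ columns or $k+1$ rows of $S$ were shattered, the positive entries of $S$ would contain a copy of $F_j$. Hence $\vc(C),\vc^\star(C)\le k$. A $\delta$-flat witness for $S$, padded with zeros, is a $\delta$-flat witness for $S'$, so $\coh(S)\ge\coh(S')$. By Theorem~\ref{t:main}, the SCO dimension $d$ of $C$ satisfies
\[2d\ge d+1\ge\frac{\gamma pn}{\log(2n)}=\Omega\Bigl(\frac{n^{1-a_k}}{\log n}\Bigr).\qedhere\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABGMM} N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset. The minrank of random graphs over arbitrary fields. \emph{Israel J. Math.}, 2020.
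\bibitem{AFR} N. Alon, P. Frankl, and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}, 1985.
\bibitem{AMY} N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. \emph{COLT}, 2016.
\bibitem{BES} S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{JMLR}, 2002.
\bibitem{BHKR} R. Bindua, H. Hatami, H. Karimi, and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
\bibitem{BHHLT} A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236, 2026.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CR} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
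\bibitem{CMW} B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
\bibitem{Spherical} B. Chornomaz, S. Moran, and T. Waknine. Spherical dimension. \emph{COLT}, 2025.
\bibitem{DMM} P. Drineas, M. Mahoney, and S. Muthukrishnan. Relative-error CUR matrix decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 2008.
\bibitem{FGV} V. Feldman, C. Guzm\'an, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{Math. Oper. Res.}, 2021.
\bibitem{FFW} J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. \emph{NeurIPS}, 2021.
\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{FSSS} R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. \emph{NeurIPS}, 2011.
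\bibitem{FHV} F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.
\bibitem{GRW} A. Golovnev, O. Regev, and O. Weinstein. The minrank of random graphs. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{HHPTZ} H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. \emph{APPROX/RANDOM}, 2022.
\bibitem{KLS} R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. \emph{Adv. Math.}, 2020.
\bibitem{MSS} A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 2015.
\bibitem{Mausberg} Mausberg. Distribution-independent SQ learning does not imply low dimension complexity. Preprint, 2026.
\bibitem{RA} H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{JMLR}, 2016.
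\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\end{thebibliography}

\end{document}
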